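# Short Ballots and Bribery in Approval Voting with Intransitive Preferences

Claude

*Autonomous unpublished manuscript*

## Abstract

In π-Approval, introduced by Yang, every vote is a tournament on $m$ candidates, and a tournament solution π selects the candidates that the vote approves. Of the three solutions in Yang's study, only the top cycle makes this rule monotonic, and it approves every candidate in almost every vote. We ask how short the ballots of a monotonic rule can be.

We construct a neutral solution, which is not Condorcet consistent, whose approval rule is monotonic and whose ballots have expected size at most $\ln m+1+o(1)$ in a uniformly random tournament. The solution is *sincere*: it never approves a candidate while rejecting one of higher Copeland score. Our main result is that every sincere solution satisfying Yang's two monotonicity criteria has expected ballot size at least $\ln m-9\ln\ln m$ for large $m$.

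We also settle Yang's questions on bribery by reversing arcs. For the uncovered set, constructive bribery is NP-hard and destructive bribery is solvable in quasi-polynomial time. For the top cycle, constructive bribery is NP-hard, although it was reported to be polynomial-time solvable.

**Keywords:** approval; tournament solution; monotonicity; random tournament; bribery

## 1. Introduction

A voter whose pairwise preferences contain cycles has no obvious set of candidates to approve. Yang [16] proposed to let a tournament solution π choose this set, and to elect the candidates with the most approvals. He studied the resulting rule, π-Approval, for the top cycle (TC), the uncovered set (UC) and the Copeland set (CO). All three solutions are monotonic, yet only TC-Approval is. Yang traced the difference to two stronger criteria, exclusive monotonicity and exclusive negative monotonicity.

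### 1.1 Motivation

A ballot that approves everybody has no influence on the election. In a uniformly random tournament, the top cycle contains every candidate with probability tending to one [15], and so does the uncovered set [7]. The Copeland set is a singleton with probability tending to one [12], but its approval rule is not monotonic. It is therefore natural to ask how much selectivity monotonicity costs. Yang closed his paper by asking whether the top cycle is the minimal neutral solution that meets his two criteria.

Similar questions have been answered for other axioms. Brandt and Lederer [3] showed that the top cycle is the finest pairwise, neutral, homogeneous and non-imposing rule that is strategyproof under Fishburn's extension. The bipartisan set selects half of the candidates on average [8] and is the most discriminating stable solution [1, 4]. We know of no earlier bound of this kind for Yang's criteria.

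Yang's other open question is whether constructive and destructive bribery by reversing arcs are NP-hard for UC-Approval. The case of a single tournament is understood. Making a candidate a king is W[2]-hard [17] but possible in quasi-polynomial time, and removing a king takes polynomial time [5]. These results leave open the case of several votes.

### 1.2 Our Contribution

We determine the cost of monotonicity for sincere solutions. Among those that satisfy Yang's criteria, the least expected ballot size in a uniformly random tournament lies between
$$\ln m-9\ln\ln m\qquad\text{and}\qquad \ln m+1+o(1)$$
for large $m$ (Theorems 1 and 3).

The upper bound comes from a neutral threshold rule. Hence a neutral solution meeting Yang's criteria need not contain the top cycle. The threshold rule is not Condorcet consistent, so it is not a refinement of the top cycle either.

The lower bound needs sincerity but not neutrality, and the length of the ballot may depend on the whole tournament in any way. Without sincerity we prove a weaker statement. For fixed $\delta>0$, a solution with Yang's criteria and expected size $m^{o(1)}$ almost always approves someone outside roughly the $(1/2-\delta)\ln m$ highest-scoring candidates (Theorem 2(a)).

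Our bribery results are Theorems 4 and 5, summarized in Table 1.

## 2. Preliminaries

**Tournament.** A tournament $T$ on a set $\mathcal C$ of $m$ candidates has exactly one arc between any two of them. We write $a\succ b$, or say that $a$ beats $b$, if $(a,b)$ is an arc, and use the same notation for sets. The outneighbors and inneighbors of $x$ form $N^+(x)$ and $N^-(x)$. The *Copeland score* of $x$, or simply its score, is $s(x)=|N^+(x)|$. A *source* beats all other candidates. A tournament is *regular* if all scores are equal. Deleting $x$ gives $T-x$.

**Tournament Solution.** A tournament solution π assigns to each $T$ a nonempty set $\pi(T)\subseteq\mathcal C$. The set $TC(T)$ consists of the candidates that reach all others by directed paths. The set $UC(T)$ consists of the *kings*, which do so in at most two steps. A candidate $a$ is not a king exactly when some candidate *covers* it, that is, beats $a$ and all of $N^+(a)$. The set $CO(T)$ consists of the candidates of maximum score, all of whom are kings.

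Adapting a term of Brams and Fishburn [2], we call π *sincere* if $a\in\pi(T)$ and $s(b)>s(a)$ imply $b\in\pi(T)$. Candidates of equal score may be treated differently. Both TC and CO are sincere.

**Election.** An election is a list of $n$ tournaments on $\mathcal C$, called votes. Under *π-Approval*, a vote $T$ approves $\pi(T)$, and the candidates with the most approvals win.

**Monotonicity.** To *reinforce* $c$ is to reverse some arcs that enter $c$. A voting rule is *monotonic* if a winner still wins after being reinforced in any of the votes. Yang's criteria concern a tournament $T'$ obtained from $T$ by reinforcing $c$.

- *Exclusive monotonicity:* if $c\in\pi(T)$, then $c\in\pi(T')\subseteq\pi(T)$.
- *Exclusive negative monotonicity:* if $c\notin\pi(T)$ and $\pi(T')\not\subseteq\pi(T)$, then $c\in\pi(T')$.

We call π *exclusive* if it satisfies both, and *neutral* if it commutes with relabeling the candidates.

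**Random Tournaments.** In Section 3, a random $T$ is uniform and $m$ is sufficiently large. All implicit constants are absolute. Put
$$L=\ln m,\qquad \varepsilon=\sqrt{L/m}.$$
Let $Z\sim\mathrm{Bin}(m-1,1/2)$ and $f_j=\Pr[Z=j]$. For an integer θ, let
$$H_\theta(T)=\{x: s(x)\ge\theta\},\qquad \lambda(\theta)=\mathbb E|H_\theta(T)|=m\Pr[Z\ge\theta].$$

The scores are negatively associated, as Malinovsky and Rinott [13] showed, extending Huber [11]. We use only the following consequence: for every nonnegative monotone function φ,
$$\mathbb E\prod_x\varphi(s(x))\le\big(\mathbb E\,\varphi(Z)\big)^m. \tag{1}$$
In particular, Chernoff bounds apply. If φ is monotone with values in $[0,1]$ and $Y=\sum_x\varphi(s(x))$, then with probability at least $1-m^{-10}$,
$$|Y-\mathbb EY|=O\big(\sqrt{L\,\mathbb EY}+L\big). \tag{2}$$

## 3. Axiomatic Properties

We first restate Yang's criteria for a single arc. Yang proved that they are equivalent to monotonicity of π-Approval when π is Condorcet consistent [16, Theorem 2]. The same holds when π is neutral.

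**Lemma 1.** *A solution π is exclusive if and only if the following hold whenever $T'$ arises from $T$ by replacing an arc $(a,b)$ with $(b,a)$:*

- *(R1) if $b\in\pi(T)$, then $b\in\pi(T')$;*
- *(R2) if $\pi(T')\not\subseteq\pi(T)$, then $b\in\pi(T')\setminus\pi(T)$.*

*If π is exclusive, then π-Approval is monotonic. The converse holds for neutral π.*

*Proof.* For one arc, the two criteria amount to (R1) and (R2). For several arcs, reinforce $c$ one arc at a time. By (R1), $c$ never leaves the ballot. By (R2), the ballot gains members only at a step where $c$ joins. This gives both criteria.

If π is exclusive and $c$ is reinforced, then in each vote $c$ gains at least as many approvals as any other candidate. So π-Approval is monotonic.

Conversely, let π be neutral and π-Approval monotonic. In the election formed by all $m!$ relabelings of $T$, all candidates tie. Replace one copy of $T$ by $T'$. Since $b$ still wins, its gain is at least that of any other candidate, which is (R2). If $b$ lost its approval, then everybody would, and $\pi(T')$ would be empty. This gives (R1). □

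We also need some binomial estimates. Call $j$ *central* if $|j-(m-1)/2|\le5\sqrt{mL}$.

**Lemma 2.**

*(a) For central $j$, we have $f_{j\pm1}=(1+O(\varepsilon))f_j$ and $f_j=O(\varepsilon)\min\{\Pr[Z>j],\Pr[Z<j]\}$.*

*(b) For $0\le j\le m-1$, we have $\Pr[Z\ge j]\Pr[Z<j]=O(\sqrt m)f_j$.*

*(c) If $1\le\lambda(\theta)\le L$, then $\lambda(\theta)-\lambda(\theta+2)=O(L\varepsilon)$. For every $t\in[2,L]$, some θ satisfies $t-O(L\varepsilon)\le\lambda(\theta)\le t$.*

*Proof.* (a) The ratio $f_{i+1}/f_i=(m-1-i)/(i+1)$ is $1+O(\varepsilon)$ whenever $|i-j|\le1/\varepsilon$. Hence the next $\lfloor1/\varepsilon\rfloor$ terms on either side of $f_j$ are each $\Omega(f_j)$.

(b) By log-concavity, $\Pr[Z\ge j]/f_j$ is nonincreasing and $\Pr[Z\le j]/f_j$ is nondecreasing. Both are $O(\sqrt m)$ at the mode. Use the first above the mode and the second below it.

(c) By Hoeffding's inequality, if $\lambda(\theta)\le L$ and $\lambda(\theta-1)\ge1$, then $\theta-1$, θ and $\theta+1$ are central. Now apply (a). For the second claim, take the least θ with $\lambda(\theta)\le t$. □

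### 3.1 A Solution with Short Ballots

Define $TH_\theta(T)=H_\theta(T)$ if this set is nonempty, and $TH_\theta(T)=\mathcal C$ otherwise. For $\theta=m-1$ this is the familiar rule that selects the Condorcet winner if there is one and everybody otherwise.

**Theorem 1.** *The solution $TH_\theta$ is neutral, sincere and exclusive, so $TH_\theta$-Approval is monotonic. For a suitable $\theta=\theta(m)$,*
$$\mathbb E|TH_\theta(T)|\le\ln m+1+o(1).$$

*Proof.* Neutrality and sincerity are immediate. Reversing $(a,b)$ can change $H_\theta$ only by removing $a$ or adding $b$. So (R1) and (R2) hold if $H_\theta$ is nonempty both before and after, or empty both times. In the remaining cases the ballot changes from $\mathcal C$ to $\{b\}$, or from $\{a\}$ to $\mathcal C$. Both changes satisfy (R1) and (R2).

By Lemma 2(c), choose θ with $\lambda=\lambda(\theta)=L-o(1)$. By (1), $H_\theta$ is empty with probability at most $e^{-\lambda}$. The expected size is therefore at most $\lambda+me^{-\lambda}=L+1+o(1)$. □

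Thus $TH_\theta(T)$ is a proper subset of $TC(T)$ for almost all $T$. On a transitive vote, however, it approves about half of the candidates.

### 3.2 The Lower Bound

The threshold rule approves everybody when nobody has a high score. One might hope to avoid this by lowering the threshold in such tournaments. We show that for sincere solutions this saves almost nothing.

The idea is to weaken the high-scoring candidates, one at a time, against random opponents. The ballot cannot become empty, so somebody new must eventually join it. By (R2), the random opponent joins at that moment, which is unlikely unless the ballot is long.

Throughout this subsection, π is exclusive and $K=\mathbb E|\pi(T)|\ge1$. We fix θ with $1\le\lambda\le L$, where $\lambda=\lambda(\theta)$. Write $H=H_\theta(T)$, $h=|H|$ and $\rho=\lambda/m$.

**Theorem 2.** *Let π be exclusive, let $1\le\lambda\le\ln m$, and let $G$ be the event $\pi(T)\subseteq H$.*

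*(a) We have $\Pr[G]=O\big(L^{5/2}Ke^{\lambda}/\sqrt m\big)$.*

*(b) If π is also sincere, then $\Pr[G]=O\big(L^{5/2}\sqrt{Ke^{\lambda}/m}\big)$.*

We begin with the effect of weakening one candidate $x$. Let $H_x=H_\theta(T-x)$ and $h_x=|H_x|$, where scores are computed in $T-x$. Let $G_x$ be the event $\pi(T)\subseteq H_x\cup\{x\}$. For $1\le j\le m-1$, put
$$c_j=\Pr[Z\ge\max(j,\theta)]\,\Pr[Z<\min(j,\theta)],\qquad \gamma_j=\frac{c_j}{jf_j},$$
and put $\gamma_0=\gamma_m=0$. The number $c_j$ is the covariance of the indicators of $Z\ge j$ and $Z\ge\theta$. Finally, let
$$\pi_x^{\pm}=|\pi(T)\cap N^{\pm}(x)|,\qquad D_x=\gamma_{s(x)+1}\,\pi_x^--\gamma_{s(x)}\,\pi_x^+ .$$

**Lemma 3.** *Conditionally on any value of $T-x$,*
$$\Pr[G_x\text{ and }x\in H]\le\rho\Pr[G_x]+\mathbb E D_x .$$

*Proof.* All probabilities in this proof are conditional on $T-x$. Let $g_j=\Pr[G_x\mid s(x)=j]$. The covariance of the indicators of $G_x$ and $x\in H$ equals
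$$\sum_{j=1}^{m-1}c_j(g_j-g_{j-1}).$$

Draw $T$ subject to $s(x)=j$, choose $b\in N^+(x)$ uniformly, and reverse $(x,b)$ to obtain $T'$. Then $T'$ is uniform subject to $s(x)=j-1$. Given $T'$, the candidate $b$ is uniform among the $m-j$ inneighbors of $x$.

If $G_x$ holds in $T$ and fails in $T'$, then the ballot has gained a member, so $b\in\pi(T')\setminus\pi(T)$ by (R2). Using (R1), we get
$$g_j-g_{j-1}\le\Pr[b\in\pi(T')]-\Pr[b\in\pi(T)]
=\frac{\mathbb E[\pi_x^-\mid s(x)=j-1]}{m-j}-\frac{\mathbb E[\pi_x^+\mid s(x)=j]}{j}.$$
Since $jf_j=(m-j)f_{j-1}$, we have $c_j/(m-j)=\gamma_jf_{j-1}$ and $c_j/j=\gamma_jf_j$. Multiplying by $c_j$ and summing over $j$ bounds the covariance by $\mathbb ED_x$. □

Next we bound $D_x$. For sincere solutions its two terms nearly cancel. Let $w_j=\min\{1,\rho/\Pr[Z\ge j]\}$, which is nondecreasing in $j$. For each $t$, the values $j$ with $\Pr[Z\ge j]\le t$ have total probability at most $t$. Therefore
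$$m\,\mathbb Ew_Z\le m\int_0^1\min\{1,\rho/t\}\,dt=\lambda\big(1+\ln(1/\rho)\big)=O(L^2). \tag{3}$$

**Lemma 4.** *We always have $D_x\le O(m^{3/2})$. There is an event $A$ of probability at least $1-m^{-5}$ on which $h=O(L)$, $\sum_xw_{s(x)}=O(L^2)$, and for every $x$:*

*(a) $D_x\le O\big(w_{s(x)}|\pi(T)|/\sqrt m\big)$;*

*(b) if π is sincere, then $D_x\le O\big(\varepsilon\, w_{s(x)}\sqrt{|\pi(T)|}\big)$.*

*Proof.* We have $c_j\le w_j\Pr[Z\ge j]\Pr[Z<j]$, so Lemma 2(b) gives $\gamma_j=O(w_j\sqrt m/j)$. The first claim follows.

Let $M_j=|H_j(T)|$. Let $A$ be the event that the following hold, with sufficiently large constants:

1. every score is within $4\sqrt{mL}$ of $(m-1)/2$;
2. $\sum_xw_{s(x)}=O(L^2)$;
3. $|M_j-\lambda(j)|=O\big(\sqrt{L\lambda(j)}+L\big)$ for every $j$;
4. for every $x$ and $j$, the set $X=H_j(T-x)$ satisfies $|X\cap N^-(x)|-|X\cap N^+(x)|\le O(\sqrt{L|X|})$.

Items 2 and 3 follow from (2) and (3). Items 1 and 4 follow from Hoeffding's inequality, because the arcs at $x$ are independent of $T-x$. A union bound gives $\Pr[A]\ge1-m^{-5}$. Item 3 gives $h=O(L)$.

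Assume $A$ and let $j=s(x)$. By the definition of $c_j$, we have $c_{j+1}\le c_j\Pr[Z\le j]/\Pr[Z<j]$. Lemma 2(a) then gives $\gamma_{j+1}\le(1+O(\varepsilon))\gamma_j$. Hence
$$D_x\le\gamma_j\big(\pi_x^--\pi_x^++O(\varepsilon)|\pi(T)|\big),\qquad\gamma_j=O(w_j/\sqrt m).$$
This proves (a).

For (b), write $\ell=|\pi(T)|$. Since $\varepsilon\ell\le\sqrt{L\ell}$, it suffices to show that
$$\pi_x^--\pi_x^+\le O(\sqrt{L\ell}). \tag{4}$$
This is trivial if $\ell\le L$, so assume $\ell>L$. Let $i$ be the least score in $\pi(T)$, and let $X=H_{i+1}(T-x)$. Sincerity gives $X\subseteq\pi(T)$ and $M_{i+1}\le\ell$. Every member of $\pi(T)\setminus X$ other than $x$ has score $i$ or $i+1$. By item 4,
$$\pi_x^--\pi_x^+\le O(\sqrt{L\ell})+M_i-M_{i+2}.$$

Item 3 gives $\lambda(i+1)=O(M_{i+1}+L)=O(\ell)$. By Lemma 2(a), it follows that $\lambda(i)=O(\ell)$ and $\lambda(i)-\lambda(i+2)=O(\varepsilon\ell)$. Using item 3 again, we obtain $M_i-M_{i+2}=O(\sqrt{L\ell})$, which proves (4). □

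We combine the candidates through a generating function, in the manner of the Stein–Chen method [6].

*Proof of Theorem 2.* For $z\in[0,1]$, let $\Phi(z)=\mathbb E[\mathbf 1_Gz^h]$. Then $\Phi(1)=\Pr[G]$. Since ballots are nonempty, $G$ implies $h\ge1$, so $\Phi(0)=0$.

We first collect some error terms. Let $h_{xy}=|H_\theta(T-x-y)|$. Deleting two candidates lowers each score by at most two, so by Lemma 2(c) the means of $h_x$ and $h_{xy}$ are $\lambda-o(1)$. Applying (1) to $T$, $T-x$ and $T-x-y$ gives
$$\mathbb Ez^h,\ \mathbb Ez^{h_x},\ \mathbb Ez^{h_{xy}}\le2e^{-\lambda(1-z)}. \tag{5}$$

Let $B_x$ be the event that some $y$ has score exactly $\theta-1$ in $T-x$. We have $H_x\subseteq H\setminus\{x\}$, with equality outside $B_x$. For a fixed $y$, this score has probability at most $2f_\theta$ and is independent of $h_{xy}$. Since $h_{xy}\le h_x$, Lemma 2(c) and (5) give
$$\mathbb E[\mathbf 1_{B_x}z^{h_x}]\le2mf_\theta\,\mathbb Ez^{h_{xy}}=O(L\varepsilon)\,e^{-\lambda(1-z)}. \tag{6}$$

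The relation between $H_x$ and $H$ yields two pointwise inequalities:
$$\mathbf 1_G\mathbf 1_{x\in H}\,z^{h-1}\le\mathbf 1_{x\in H}\big(\mathbf 1_{G_x}+\mathbf 1_{B_x}\big)z^{h_x}, \tag{7}$$
$$\mathbf 1_{G_x}z^{h_x}\le\big(\mathbf 1_G+\mathbf 1_{\pi(T)\setminus H=\{x\}}\big)z^h+\big(\mathbf 1_{B_x}+\mathbf 1_{x\in H}\big)z^{h_x}. \tag{8}$$

Summed over $x$, the left side of (7) has expectation $\Phi'(z)$. Both $h_x$ and $B_x$ depend only on $T-x$, while the event $x\in H$ is independent of $T-x$ and has probability ρ. Lemma 3 and (6) therefore give
$$\Phi'(z)\le\rho\sum_x\mathbb E[\mathbf 1_{G_x}z^{h_x}]+F(z)+O(L^2\varepsilon)e^{-\lambda(1-z)},\qquad F(z)=\sum_x\mathbb E[z^{h_x}D_x].$$

Now apply (8). At most one $x$ satisfies $\pi(T)\setminus H=\{x\}$, so (5) and (6) yield
$$\Phi'(z)\le\lambda\Phi(z)+F(z)+O(L^2\varepsilon)e^{-\lambda(1-z)}.$$
Multiplying by $e^{\lambda(1-z)}$ and integrating, we obtain
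$$\Pr[G]\le O(L^2\varepsilon)+\int_0^1e^{\lambda(1-z)}F(z)\,dz. \tag{9}$$

The first term is $O(L^{5/2}/\sqrt m)$. By Lemma 4, the complement of $A$ contributes at most $O(m^{-5/2})$ to $F(z)$. As $e^\lambda\le m$, it contributes at most $O(m^{-3/2})$ to (9). Both terms are within the claimed bounds.

By Lemma 4(a), the event $A$ contributes at most $O(L^2K/\sqrt m)$ to $F(z)$. This proves (a).

If π is sincere, then by Lemma 4(b) and the Cauchy–Schwarz inequality, $A$ contributes at most
$$O(\varepsilon)\Big(\sum_x\mathbb E[w_{s(x)}z^{2h_x}]\Big)^{1/2}\Big(\mathbb E\Big[\mathbf 1_A|\pi(T)|\sum_xw_{s(x)}\Big]\Big)^{1/2}
=O\big(\varepsilon L^2\sqrt K\big)\,e^{-\lambda(1-z^2)/2}.$$
Here we used (3), (5) and the independence of $s(x)$ and $h_x$. Finally,
$$\lambda(1-z)-\lambda(1-z^2)/2=\lambda(1-z)^2/2\le\lambda/2,$$
so (9) gives (b). □

The main result now follows.

**Theorem 3.** *For all sufficiently large $m$, every sincere and exclusive tournament solution π satisfies*
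$$\mathbb E|\pi(T)|\ge\ln m-9\ln\ln m.$$
*In particular, this holds for every sincere and neutral π for which π-Approval is monotonic.*

*Proof.* We may assume $K\le L$. Let $t=L-9\ln L$, and choose θ with $t-o(1)\le\lambda\le t$. Theorem 2(b) gives
$$\Pr[G]=O\big(L^{5/2}\cdot L^{1/2}\cdot L^{-9/2}\big)=O(L^{-3/2}).$$
If $G$ fails, then the ballot contains a candidate of score below θ. By sincerity it also contains all of $H$. Since $h=O(L)$ on $A$,
$$K\ge\mathbb E[h+1]-\mathbb E[(h+1)\mathbf 1_G]\ge\lambda+1-O(L^{-1/2})\ge t.$$
The last statement follows from Lemma 1. □

## 4. Complexity of Strategic Behavior

An instance of *Constructive Bribery by Reversing Arcs* (CBRA) consists of an election, a candidate $p$ and a budget $k$. It asks whether at most $k$ arc reversals in total can make $p$ win. The destructive version (DBRA) asks whether they can keep $p$ from winning. A tie for first place counts as winning in the *nonunique-winner model*, but not in the *unique-winner model*.

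| | TC-Approval | UC-Approval |
|---|---|---|
| CBRA, as stated in [16] | P | W[2]-hard |
| CBRA, Theorem 4 | **NP-hard** | **NP-hard** |
| DBRA, as stated in [16] | P | W[2]-hard |
| DBRA, Theorem 5 | | **quasi-polynomial time** |

*Table 1. Bribery by reversing arcs. New results are in bold and hold in both winner models.*

The entry for CBRA under TC-Approval is asserted in [16, Theorem 8], but the arXiv version gives no proof of it. By the next theorem, it is false unless P = NP.

We reduce from Exact 3 Set Cover (X3C). Given a set $U$ of $3k$ elements and a family $\mathcal S$ of 3-subsets, X3C asks whether $k$ members of $\mathcal S$ partition $U$. It is NP-hard [9], even if every element lies in exactly three sets [10].

**Theorem 4.** *CBRA is NP-hard for UC-Approval and for TC-Approval, in both winner models.*

*Proof.* In both reductions the budget is $k$.

**UC-Approval.** By adding disjoint triples of new elements, we may assume that $k\ge5$ is odd.

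**Candidates.** The candidates are $U\cup\{p,d,u,r\}$.

**Votes.** There are three kinds.

- For each $S\in\mathcal S$ there is a vote $T_S$. The set $R=(U\setminus S)\cup\{r\}$ has odd size and induces a regular tournament, and $R\succ u\succ d\succ R$. The set $S$ is a directed triangle. With $B=R\cup\{u,d\}$, we have $B\succ S\succ p\succ B$. Every candidate is a king.
- There are $k$ *anchor* votes, or $k-1$ in the unique-winner model. In each, $U$ induces a regular tournament and beats everybody else, and $d,u,r,p$ are ordered transitively in this order. The kings are the elements of $U$.
- There is one vote with source $p$.

The *lead* of $e\in U$ is its number of approvals minus that of $p$. In either model, $p$ can win only if every lead drops by at least $k-1$.

(⇒) Reversing $(u,d)$ in $T_S$ leaves exactly the kings $S\cup\{p,d\}$. Do this for the $k$ sets of an exact cover. Every element loses $k-1$ approvals and $p$ loses none. The candidates $d,u,r$ stay behind $p$, so $p$ wins.

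(⇐) Say that a vote *spares* $e$ if its modification does not decrease the lead of $e$.

*Claim.* A vote with $c\ge2$ reversals decreases every lead by at most $c-1$. A vote with one reversal decreases every lead by at most 1, and the elements it spares either number at least four or form a member of $\mathcal S$.

No vote decreases a lead by more than 2, and the vote with source $p$ decreases none.

In $T_S$, the candidate $p$ is already approved. So leads drop by at most 1, and elements that remain kings are spared. If a single reversal is inside $B$, all members of $S$ remain kings. Otherwise, every element of $U\setminus S$ that is not an endpoint of the reversed arc remains a king, and there are at least $3k-4$ of these.

In an anchor vote, suppose that at most two reversals make $p$ a king. Then both are incident with $p$. Otherwise $p$ has at most one outneighbor, and one further reversal cannot make that outneighbor beat all remaining candidates. Every element then remains a king, since it still reaches $p$ through one of $d,u,r$. This proves the bounds on the decrease, and shows that one reversal does not make $p$ a king.

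It remains to count the elements that stay kings after one reversal of an arc $(a,b)$ in an anchor vote. If the arc is not inside $U$, only an endpoint can be affected. If it is inside $U$, an element $e\ne a$ can be covered only by $b$, since covering requires a higher score. Counting scores then gives $N^+(b)=N^+(e)\cup\{e\}$, and at most one $e$ satisfies this. So at least $3k-2$ elements are spared, which proves the claim.

Now take a successful bribery with $t\le k$ reversals. Let $v$ be the number of votes with at least two reversals, and let $n_e$ be the number of votes with exactly one reversal that spare $e$. The claim gives
$$t-v-n_e\ge k-1\qquad\text{for every }e\in U.$$
Thus $v\le1$. One vote alone cannot decrease a lead by $k-1\ge4$, so some vote has exactly one reversal. That vote spares some element, which forces $t=k$ and $v=0$.

Hence $k$ votes have one reversal each, and $n_e\le1$ for all $e$. The sets they spare are disjoint and have at least three elements each. Each therefore has exactly three, and together they form an exact cover.

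**TC-Approval.** Assume that every element lies in exactly three sets.

**Candidates.** The candidates are $U\cup Y\cup\{p\}$, where $Y$ consists of $k+1$ dummies.

**Votes.** For each $S\in\mathcal S$, the vote $T_S$ has $S$ as a directed triangle that beats everybody else. The other candidates are ordered transitively: first $U\setminus S$, then $Y$, then $p$. We add two votes with source $p$, or three in the unique-winner model.

(⇒) Reversing an arc from $S$ to $p$ makes $T_S$ strongly connected. Do this for an exact cover. Every element then has $k+2$ approvals and every dummy has $k$. The candidate $p$ has $k+2$, or $k+3$ in the unique-winner model, so $p$ wins.

(⇐) In each $T_S$, every element $e$ has $k+1$ arc-disjoint paths to $p$ through $Y$. After at most $k$ reversals, such a vote therefore approves $e$ whenever it approves $p$. If the three votes whose sets contain $e$ are all unchanged, then $e$ leads $p$ by at least three in the votes $T_S$, and $p$ does not win. So the at most $k$ changed votes give a cover of $U$, which must be exact. □

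For destructive bribery we use the fact that every tournament has a dominating set of size $O(\log m)$ (see [14]). The subproblems (i) and (ii) below were solved by Brill, Schmidt-Kraepelin and Suksompong [5]. The additional step is to achieve both goals in one vote, which may take far more than $O(\log m)$ reversals.

**Theorem 5.** *In both winner models, DBRA for UC-Approval is solvable in time $n^{O(1)}m^{O(\log m)}$. Hence it is not NP-hard unless every problem in NP is solvable in quasi-polynomial time.*

*Proof.* Try every rival $q\ne p$. For each vote $T$, we compute the least number of reversals after which

- (i) $q$ is a king;
- (ii) $p$ is not a king;
- (iii) both hold.

A vote contributes at least 0 to the lead of $q$ over $p$ exactly when (i) or (ii) holds, and contributes 1 exactly when (iii) holds. Dynamic programming over the votes then finds the cheapest way to make this lead positive, or nonnegative in the unique-winner model.

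For $r\ne p$, let $T_r$ arise from $T$ by making $r$ beat $p$ and all other outneighbors of $p$. We show that each goal has an optimal solution within $O(\log m)$ reversals of $T$ or of some $T_r$. Exhaustive search then gives the running time.

For (i), it suffices to let $q$ beat a dominating set of $T-q$.

For (ii), let $W=\{w:p\succ w\succ r\}$. To make $r$ cover $p$, we must reverse $(p,w)$ or $(w,r)$ for each $w\in W$, and also $(p,r)$ if it is present. So $T_r$ does this at the least possible cost, which we call $k_r$.

For (iii), start from $T_r$ and let $q$ beat $p$ and a dominating set of $T_r-q$. Then $q$ is a king and $r$ still covers $p$. Now let $T'$ be optimal for (iii), and let $r$ cover $p$ in $T'$. By the construction just given, $T'$ costs at most $k_r+O(\log m)$.

Fix paths of length at most two from $q$ to $p$ and from $q$ to $r$ in $T'$. Suppose that $w\in W$ lies on neither path and still beats $r$. Then $(p,w)$ has been reversed. Restore this arc and reverse $(w,r)$ instead. The cost is unchanged, and $r$ still covers $p$.

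The candidate $q$ also remains a king. Indeed, since $w\ne q$, a path of length at most two from $q$ that used a removed arc must end in $p$ or $r$, and the two fixed paths are intact.

After all such exchanges, at most three members of $W$ beat $r$. So $T'$ contains all but at most three of the $k_r$ reversals that define $T_r$. It is therefore within $O(\log m)$ reversals of $T_r$. □

## 5. Concluding Remarks

Monotonicity of π-Approval does not force the long ballots of the top cycle on random votes, provided Condorcet consistency is not required. For sincere and exclusive solutions, the optimal expected ballot size is $(1+o(1))\ln m$. We have also classified the two bribery problems that Yang left open.

We have not proved the logarithmic lower bound for all neutral exclusive solutions. Theorem 2(a) shows only that a counterexample would almost always approve a candidate outside roughly the top $\frac12\ln m$ by score. Whether such a solution exists remains open. It is also open whether the optimum for sincere solutions is exactly $\ln m+1+o(1)$.
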